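# Sampling Dynamics of the Matrix Bingham Distribution: Polynomial Mixing for Every Rank and Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix Bingham distribution has density proportional to $\exp\operatorname{Tr}(V^\top CV)$ on real $d\times z$ matrices with orthonormal columns. It underlies both differentially private and Bayesian principal component analysis. However, no polynomial mixing bound has been available for its standard Gibbs sampler, and efficient sampling for general rank has remained open. In this paper, we prove that the Gibbs sampler and the Langevin dynamics on the Grassmannian mix in time polynomial in $d$ and in the spread of the eigenvalues of $C$. No eigengap, rank or temperature condition is needed. The proof builds on an observation from self-supervised learning: outputs that obey one linear equation collapse. We show that all copies of the Langevin dynamics are orthonormalised solutions of one linear stochastic equation, and we bound their rate of collapse by an entropy argument. As consequences, we obtain a polynomial-time, purely private implementation of the exponential mechanism over real subspaces, and a sampler whose cost does not depend on $C$.

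## 1 Introduction

Many learning problems ask for a subspace on which a quadratic form is large. When the best subspace is wanted, an eigendecomposition finds it. In other settings a *random* good subspace is needed. Bayesian principal component analysis (PCA) draws one from a posterior (Hoff 2009), and private PCA draws one from the exponential mechanism (Chaudhuri, Sarwate, and Sinha 2013). Both lead to the matrix Bingham distribution.

The sampling problem is much less understood than the optimisation problem. Chaudhuri, Sarwate, and Sinha implemented their mechanism with Hoff's Gibbs sampler. They chose its running time by empirical diagnostics and left a convergence guarantee open, although privacy depends on one. Ge et al. (2021) gave an exact polynomial-time sampler for rank one and asked for an extension to higher rank. The density is not log-concave, and the absence of bad local optima does not rule out entropic bottlenecks in high dimension.

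*In this paper, we resolve both questions by studying the dynamics of the sampled subspace.* Our starting point is the analysis of self-supervised learning by Esser, Mukherjee, and Ghoshdastidar (2023). They observe that a trace objective drives every output by the same linear equation, which makes the outputs collapse. They also show that orthogonality constraints turn this equation into a closed Riccati-type flow. For representation learning, collapse is a failure. For a Markov chain it means that the initial state is forgotten.

**Matrix Bingham distribution.** Let $1\le z<d$, and let $C\in\mathbb R^{d\times d}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. On $\mathrm{St}(d,z)=\{V\in\mathbb R^{d\times z}:V^\top V=I\}$, with uniform probability measure $\mathrm dV$, define
$$
\mu(\mathrm dV)\propto e^{F(V)}\,\mathrm dV,\qquad F(V)=\operatorname{Tr}(V^\top CV). \tag{1}
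$$
We write $\omega=\lambda_1-\lambda_d$ and $N=d+\omega$.

**Gibbs sampler.** An update of column $i$ redraws it from its conditional law given the other columns. This is a rank-one Bingham law on the unit sphere of their orthogonal complement. A *sweep* updates every column once, in any order chosen independently of the state.

**Contributions.** For every $d$, $z$ and $C$ we show the following.

- The Langevin dynamics for (1) is a linear stochastic equation up to orthonormalisation (Proposition 1). When $\omega\ge1$, its solutions collapse at an inverse polynomial rate, even if $\lambda_z=\lambda_{z+1}$ (Theorem 1).
- On the Grassmannian, $\mu$ satisfies a Poincaré inequality with constant polynomial in $N$ (Theorem 2).
- The Gibbs sampler mixes from a uniform start in $\mathrm{poly}(N)$ sweeps (Theorem 3).
- The density can be matched pointwise within a factor $e^{\pm\varepsilon}$ in time $\mathrm{poly}(N,\log(1/\varepsilon))$ (Corollary 1). Total variation error $\varepsilon$ can be reached in time $\mathrm{poly}(d,1/\varepsilon)$ (Theorem 4).

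The appendix contains the proofs.

**Related works.** Rank-one samplers are due to Kapralov and Talwar (2013) and Ge et al. (2021). The former obtain higher-rank private approximations by drawing one direction at a time, which gives a law different from (1). The closest higher-rank result is by Leake, McSwiggen, and Vishnoi (2021). They sample over *complex* subspaces, and general unitary orbits, through a log-concave density on the Gelfand–Tsetlin polytope. Over the reals that density has inverse square root singularities and is not log-concave.

For the real law, the Bakry–Émery criterion applies when $\omega$ is below a constant multiple of $d-2$ (Bakry, Gentil, and Ledoux 2014). Landscape-based analyses of Langevin dynamics in related models require low temperature (Moitra and Risteski 2020; Li and Erdogdu 2023). Yun and Dudeja (2025) treat a high-dimensional limit under spectral assumptions. The rejection method of Kent, Ganeiber, and Mardia (2018) comes without a polynomial bound for general rank. To our knowledge, no earlier sampler covers all ranks and spectra in polynomial time.

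Bounding Lyapunov exponents by entropy goes back to Furstenberg (1963), Ledrappier (1986) and Baxendale (1989). Lessa (2021) relates consecutive exponents to the entropy along circles in the flag manifold, and Bedrossian, Blumenthal, and Punshon-Smith (2022) use Fisher information for stochastic differential equations. Step 2 of our proof of Theorem 1 is a finite-time form of these ideas. Bednarski, DeWitt, and Quas (2025) obtain effective singular value gaps under non-degenerate matrix noise. Our noise consists only of rotations, which by themselves create no gap.

**Notation.** The letters $c,K$ denote positive absolute constants that may change between lines. We complete $V$ to $U=(u_1,\dots,u_d)\in G=SO(d)$, and also write $\mu$ for the law on $G$ with density proportional to $e^F$. Integrals over $G$ use the Haar probability measure unless another is shown.

The group carries the bi-invariant metric $|A|^2=\frac12\|A\|_F^2$. The matrices $E_{ij}=e_je_i^\top-e_ie_j^\top$, $i<j$, are orthonormal. Let $D_{ij}$ be differentiation along $\theta\mapsto Ue^{\theta E_{ij}}$, so that $D_{ij}u_i=u_j$ and $D_{ij}u_j=-u_i$. The Laplacian is $\Delta=\sum_{i<j}D_{ij}^2$. We put $a_{ij}(U)=u_i^\top Cu_j$.

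A *subspace function* depends only on $\operatorname{span}(u_1,\dots,u_z)$. Equivalently, it is right-invariant under $H=G\cap(O(z)\times O(d-z))$.

## 2 Dynamics of the Trace Objective and its Extension to Sampling

### 2.1 Gradient Flow under Orthogonality Constraints

Esser, Mukherjee, and Ghoshdastidar (2023, Theorem 2) derive the equation
$$\dot q=-2[2\Lambda q-\Lambda qq^\top q-qq^\top\Lambda q]$$
for the outputs of a two-layer linear network with orthonormal weights. For $q=V\in\mathrm{St}(d,z)$ and $C=-2\Lambda$, it becomes Oja's flow
$$\dot V=(I-VV^\top)CV .$$
The span of its solution is $e^{tC}\operatorname{span}(V_0)$ (Yan, Helmke, and Moore 1994). Orthogonality therefore keeps the columns of one solution apart, while different solutions are still moved by one matrix. Generic solutions approach each other at rate $\lambda_z-\lambda_{z+1}$, which may be zero.

### 2.2 Langevin Dynamics is Linear up to Orthonormalisation

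This structure survives the addition of noise. Let $B_t=\sum_{i<j}B^{ij}_tE_{ij}$ for independent standard Brownian motions $B^{ij}$, and consider the Stratonovich equation
$$
\mathrm dg_t=Cg_t\,\mathrm dt+(\circ\,\mathrm dB_t)\,g_t,\qquad g_0=I. \tag{2}
$$

**Proposition 1 (One linear equation drives all copies).** *For $U_0\in G$, write $g_tU_0=U_tR_t$, with $U_t\in G$ and $R_t$ upper triangular with positive diagonal. Then $U_t$ is a diffusion with generator*
$$\mathcal A=\tfrac12\Delta+X,\qquad X=\sum_{i<j}a_{ij}D_{ij},$$
*and $\frac{\mathrm d}{\mathrm dt}\log(R_t)_{ii}=a_{ii}(U_t)$. On subspace functions, $\mathcal A=\frac12(\Delta+\nabla F\cdot\nabla)$. Hence $g_t\operatorname{span}(V_0)$ is the Langevin dynamics for $\mu$ on the Grassmannian.*

**Remark 1 (Collapse as a coupling).** Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $g_t$. If $\sigma_z\gg\sigma_{z+1}$, then $g_t$ sends every subspace in general position close to its top $z$ left singular directions. A mixing bound thus reduces to a bound on this ratio.

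## 3 Collapse under (Common) Noise

We now show that the noise, acting together with $C$, creates the gap that $C$ alone may lack.

**Theorem 1 (Rate of collapse).** *Assume $\omega\ge1$, and let $\Gamma_T=\log\big(\sigma_z(g_T)/\sigma_{z+1}(g_T)\big)$. For all $T\ge0$,*
$$0\le\Gamma_T\le\omega T,\qquad \mathbb E\,\Gamma_T\ge\frac{T}{8N^6}-5d^2 .$$

The proof considers rotations of the pair $(u_z,u_{z+1})$ within its own plane. An entropy identity shows that the gap grows unless the law of $U_t$ is nearly invariant under these rotations. Near invariance can persist only if $C$ is nearly scalar on that plane. The noise prevents this by continually tilting the plane.

Combining the theorem with Remark 1 excludes bottlenecks.

**Theorem 2 (Poincaré inequality).** *For every symmetric $C$ and every Lipschitz subspace function $f$,*
$$\operatorname{Var}_\mu f\le KN^{16}\int|\nabla f|^2\,\mathrm d\mu .$$
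*Equivalently, the Langevin dynamics on the Grassmannian has spectral gap at least $cN^{-16}$.*

**Remark 2 (Subspaces versus frames).** The restriction to subspace functions matters. For $z=1$ and $C=\omega e_1e_1^\top$ with $\omega$ large, the law on the sphere has two separated modes $\pm e_1$. The Gibbs sampler does not see this barrier, because every update redraws the sign of a column.

## 4 Dynamics of the Gibbs Sampler

### 4.1 Theoretical Analysis

Let $P_i$ be conditional expectation under $\mu$ given all columns of $V$ except the $i$-th.

**Theorem 3 (Polynomial mixing).** *For every symmetric $C$ and every $f\in L^2(\mu)$ on $\mathrm{St}(d,z)$,*
$$
\operatorname{Var}_\mu f\le KN^{32}\max_{i\le z}\|f-P_if\|^2_{L^2(\mu)}. \tag{3}
$$
*Each sweep multiplies the $\chi^2$-divergence from $\mu$ by at most $1-cN^{-33}$. From a uniform start, the law $\nu_t$ after $t$ sweeps satisfies*
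$$\chi^2(\nu_t\,\|\,\mu)\le\exp\big(z\omega-ctN^{-33}\big).$$

**Example 1 (Polynomial dependence on $\omega$ is necessary).** Take $d=3$, $z=2$, $C=-\omega e_3e_3^\top$ and
$$f=\langle u_1,e_1\rangle^2=1-\langle u_2,e_1\rangle^2-\langle u_3,e_1\rangle^2 .$$
The normal $u_3$ has density proportional to $e^{\omega\langle u_3,e_3\rangle^2}$. Hence $P_2f=f$ and $\|f-P_1f\|^2\le\mathbb E\langle u_3,e_1\rangle^4=O(\omega^{-2})$. On the other hand, $\operatorname{Var}_\mu f\to1/8$ as $\omega\to\infty$. The constant in (3) must therefore grow at least like $\omega^2$.

### 4.2 Algorithmic Consequences

Ge et al. (2021) sample exactly from the density proportional to $e^{x^\top Ax}$ on a sphere, in expected time polynomial in the dimension and in $\lambda_{\max}(A)-\lambda_{\min}(A)$. Their algorithm assumes exact real arithmetic and exact inversion of one-dimensional distribution functions. We use the same model, with exact eigendecompositions, elementary functions and Gaussian draws. A sweep then has expected cost $\mathrm{poly}(N)$.

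Pure differential privacy requires pointwise control of the density. We obtain it by a final small random perturbation, as Mangoubi and Vishnoi (2022) do for convex bodies.

**Corollary 1 (Pointwise accuracy).** *For $0<\varepsilon\le1$, one can sample from a law $\hat\nu$ on $\mathrm{St}(d,z)$ with $e^{-\varepsilon}\le\mathrm d\hat\nu/\mathrm d\mu\le e^{\varepsilon}$ in expected time $\mathrm{poly}(N,\log(1/\varepsilon))$.*

**Private PCA.** For records $x_1,\dots,x_n$ in the unit ball, take $C=\frac\varepsilon4\sum_ix_ix_i^\top$. Replacing one record changes $F$ by at most $\varepsilon/4$, and so changes the density of $\mu$ by a factor of at most $e^{\varepsilon/2}$. The output of Corollary 1 with accuracy $\varepsilon/4$ is thus $\varepsilon$-differentially private. Since $\omega\le n$, it takes expected time $\mathrm{poly}(n,d,\log(1/\varepsilon))$. Every failure probability of the ideal mechanism increases by a factor of at most $e^{\varepsilon/4}$.

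Finally, directions whose eigenvalues lie far from the cut between $\lambda_z$ and $\lambda_{z+1}$ are nearly Gaussian. Treating them separately removes the dependence on $\omega$.

**Theorem 4 (Cost independent of the spectrum).** *For every symmetric $C$ and $0<\varepsilon\le1$, one can sample within total variation distance $\varepsilon$ of $\mu$ in expected time $\mathrm{poly}(d,1/\varepsilon)$.*

## 5 Conclusion

The linear structure that makes representations collapse under a trace objective also makes the associated sampling dynamics forget its initial state. Quantifying this collapse (Theorem 1) gives polynomial mixing of the Langevin dynamics and of the Gibbs sampler (Theorems 2 and 3), and hence efficient sampling from (1) for every rank and spectrum.

The analysis has limitations. The exponents are large and do not give practical burn-in times. We analyse exact column updates in real arithmetic, and do not treat inner Markov chains or rounding. The argument also does not cover unequal column weights, $\exp\operatorname{Tr}(BV^\top CV)$, for which we know no linear equation like (2). We leave that case open.

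## Appendix

We prove Proposition 1, Theorems 1–3, Corollary 1 and Theorem 4, in that order. Two geometric facts are used repeatedly.

**Volume of balls.** The group $G$ has nonnegative Ricci curvature, dimension at most $d^2-1$ and diameter at most $4d$. Let $\mathcal B_\delta$ be the geodesic ball of radius $\delta$ around $I$. For $0<t\le\delta\le1$, the Bishop–Gromov inequality gives
$$
\frac{\operatorname{vol}\mathcal B_t}{\operatorname{vol}\mathcal B_\delta}\ge(t/\delta)^{d^2-1},\qquad \operatorname{vol}\mathcal B_\delta\ge(\delta/4d)^{d^2}. \tag{4}
$$

**Derivatives of $F$.** Subtracting $\frac12(\lambda_1+\lambda_d)I$ from $C$ shows that $\sum_{j\ne i}a_{ij}^2\le\omega^2/4$ for every $i$. We have $D_{ij}F=2a_{ij}$ if $i\le z<j$, and $D_{ij}F=0$ otherwise.

Let $M=U^\top CU$, and let $\Pi$ project onto the first $z$ coordinates. The second derivative of $F$ along the geodesic $Ue^{tA}$ at $t=0$ is $\operatorname{Tr}([A,\Pi][M,A])$, whose modulus is at most $\omega\|A\|_F^2$. Hence
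$$
|D_{ij}F|\le\omega,\qquad|\nabla F|\le\sqrt z\,\omega\le N^2,\qquad\|\operatorname{Hess}F\|_{\rm op}\le2\omega. \tag{5}
$$

### A.1 Proof of Proposition 1

Put $\Omega(U)=\sum_{i<j}a_{ij}E_{ij}$. Then $U^\top CU-\Omega(U)$ is upper triangular with diagonal entries $a_{ii}$. Solve
$$\mathrm dU=U\Omega(U)\,\mathrm dt+(\circ\,\mathrm dB)\,U,\qquad \dot R=\big(U^\top CU-\Omega(U)\big)R,\qquad R_0=I .$$
The process $U$ stays in $G$. The matrix $R$ stays upper triangular, with $\frac{\mathrm d}{\mathrm dt}\log R_{ii}=a_{ii}$. By the product rule, $UR$ solves the equation in (2) with initial value $U_0$, so $U_tR_t=g_tU_0$.

The metric is bi-invariant, so the noise contributes $\frac12\Delta$ to the generator, and the drift contributes $X$. For a subspace function $f$, the derivative $D_{ij}f$ vanishes unless $i\le z<j$. For those pairs $a_{ij}=\frac12D_{ij}F$. Thus $Xf=\frac12\nabla F\cdot\nabla f$. ∎

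### A.2 Proof of Theorem 1

The noise is antisymmetric, so $\frac{\mathrm d}{\mathrm dt}\log|g_tv|\in[\lambda_d,\lambda_1]$ for every $v\ne0$. This gives $\Gamma_T\le\omega T$.

For the lower bound, take $U_0$ Haar distributed and independent of $B$. The density $\rho=\rho_t$ of $U_t$ solves a uniformly parabolic equation on a compact manifold with $\rho_0=1$. It is therefore smooth and positive. Write $\mathbb E_tf=\int f\rho_t$, and note that $N\ge3$. Define
$$D=D_{z,z+1},\qquad s=a_{zz}-a_{z+1,z+1},\qquad b=a_{z,z+1},\qquad\bar X=X-bD,$$
$$r=\sum_{j\ne z}a_{zj}^2,\qquad\tau=\sum_{j\notin\{z,z+1\}}\big(a_{zj}^2+a_{z+1,j}^2\big).$$
Then $|s|\le\omega$ and $r-b^2\le\tau\le\omega^2/2$.

**Step 1: identities.** For symmetric $M$ we have $\sum_{i<j}E_{ij}^2=-(d-1)I$ and $\sum_{i<j}E_{ij}^\top ME_{ij}=(\operatorname{Tr}M)I-M$. Hence every symmetric $A$ satisfies
$$
\Delta(U^\top AU)=2(\operatorname{Tr}A)I-2d\,U^\top AU. \tag{6}
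$$
Together with direct differentiation, this gives
$$Ds=4b,\qquad Db=-s,\qquad\Delta s=-2d\,s,\qquad\Delta b=-2d\,b,\qquad|\nabla b|^2=\tau+s^2,$$
$$\bar Xb=2\sum_{j>z+1}a_{zj}a_{z+1,j}-2\sum_{j<z}a_{zj}a_{z+1,j},\qquad\text{so that}\quad|\bar Xb|\le\tau .$$

The field $\bar X$ is invariant under the circle action $U\mapsto Ue^{\theta E_{z,z+1}}$. To see this, group the indices $z,z+1$ into one block and leave the others as singletons. Then $\bar X(U)=U(\Xi-\Xi^\top)$, where $\Xi$ is the strictly block lower triangular part of $U^\top CU$. Taking this part commutes with conjugation by $e^{\theta E_{z,z+1}}$. In particular, $\bar XD=D\bar X$.

**Step 2: entropy.** Let $\bar\rho$ be the average of $\rho$ over the circle action. The forward equation and its average are
$$\partial_t\rho=\tfrac12\Delta\rho-\operatorname{div}(\rho\bar X)-D(b\rho),\qquad\partial_t\bar\rho=\tfrac12\Delta\bar\rho-\operatorname{div}(\bar\rho\bar X).$$
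Put $h=\rho/\bar\rho$ and $\mathcal H(t)=\int\rho\log h$. This relative entropy is nonnegative, and $\mathcal H(0)=0$. Its derivative is
$$\mathcal H'=\int(\partial_t\rho)\log h-\int h\,\partial_t\bar\rho .$$
Integrate by parts. The Laplacian terms give $-\frac12\int\rho|\nabla\log h|^2$, and the terms with $\bar X$ cancel. Since $D\log h=D\log\rho$, the remaining term is $\int b\,D\rho=-\int\rho\,Db=\mathbb E_ts$.

Define
$$J_t=\int\frac{(D\rho_t)^2}{\rho_t},\qquad\mathcal S=\int_0^T\mathbb E_ts\,\mathrm dt .$$
We have shown that $\mathcal H'\le\mathbb E_ts-\frac12J_t$. Therefore
$$
0\le\int_0^TJ_t\,\mathrm dt\le2\mathcal S. \tag{7}
$$

**Step 3: $b$ does not stay near zero.** Write $u=u_z$ and $a=a_{zz}$, so that $r=u^\top C^2u-a^2=|(C-aI)u|^2$. From (6) and $|\nabla a|^2=4r$,
$$\Delta r=2\|C-aI\|_F^2-(2d+8)r\ge\omega^2-(2d+8)r .$$
The vector $Xu$ is orthogonal to $u$ and has length $\sqrt r$. Hence
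$$|Xr|=2\,\big|(Xu)^\top(C-aI)^2u\big|\le2\omega r .$$
It follows that $\mathcal Ar\ge\omega^2/2-3Nr$. Moreover, $\int\Delta r=0$ gives $\mathbb E_0r\ge\omega^2/(6N)$. Since $\frac{\mathrm d}{\mathrm dt}\mathbb E_tr=\mathbb E_t\mathcal Ar$, we conclude that
$$\mathbb E_tr\ge\frac{\omega^2}{6N}\qquad\text{for all }t\ge0 .$$

Next, using $1-2|b|\ge\frac12-2b^2$,
$$
\begin{aligned}
\mathcal Ab^2&=\tau+s^2-2d\,b^2+2b\,\bar Xb-2sb^2\\
&\ge\tau(1-2|b|)-2Nb^2\\
&\ge\tfrac12r-\big(\tfrac12+\omega^2+2N\big)b^2\ \ge\ \tfrac12r-N^2b^2 .
\end{aligned}
$$
The last step uses $\omega\le N-2$ and $N\ge3$. At time zero, $\int\Delta b^2=0$ gives $(2d+1)\mathbb E_0b^2\ge\mathbb E_0r$. The same differential inequality argument now yields
$$
\mathbb E_tb^2\ge\beta:=\frac{\omega^2}{12N^3}\qquad\text{for all }t\ge0. \tag{8}
$$

**Step 4: lower bound on $\mathcal S$.** We have $\mathcal As=-d\,s+\bar Xs+4b^2$ and $\bar Xs=-\bar XDb=-D(\bar Xb)$. Integration by parts and the Cauchy–Schwarz inequality give
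$$|\mathbb E_t\bar Xs|=\Big|\int(\bar Xb)\,D\rho\Big|\le\frac{\omega^2}2\sqrt{J_t}\le\beta+\frac{\omega^4}{16\beta}J_t .$$
With (8), this implies
$$3\beta\le\frac{\mathrm d}{\mathrm dt}\mathbb E_ts+d\,\mathbb E_ts+\tfrac34\omega^2N^3J_t .$$
Integrate over $[0,T]$, using $\mathbb E_0s=0$, $\mathbb E_Ts\le\omega$ and (7). Since $\omega\ge1$ and $\mathcal S\ge0$,
$$3\beta T\le\omega+\big(d+\tfrac32\omega^2N^3\big)\mathcal S\le\omega+2\omega^2N^3\mathcal S .$$
Thus $\mathcal S\ge T/(8N^6)-1$.

**Step 5: singular values.** Write $g_T=O_1\Sigma O_2$ with $O_1,O_2\in G$ and $\Sigma=\operatorname{diag}(\sigma_i)$. Let $m_j(U)$ be the absolute value of the leading $j\times j$ minor of $U$, with $m_0=1$. Put
$$\ell_j=\sum_{i\le j}\log(R_T)_{ii},\qquad L_j=\sum_{i\le j}\log\sigma_i .$$
The number $e^{\ell_j}$ is the volume spanned by the first $j$ columns of $g_TU_0$. By the Cauchy–Binet formula,
$$L_j+\log m_j(O_2U_0)\le\ell_j\le L_j .$$
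The matrix $O_2U_0$ is Haar distributed. Lemma 1 below and Jensen's inequality give $\mathbb E\log m_j\ge-2d^2$.

By Proposition 1, $\mathcal S=\mathbb E[2\ell_z-\ell_{z-1}-\ell_{z+1}]$, while $\Gamma_T=2L_z-L_{z-1}-L_{z+1}$. Hence $\mathbb E\Gamma_T\ge\mathcal S-4d^2$, and the theorem follows from Step 4. ∎

**Lemma 1.** *If $U$ is Haar distributed on $G$, then $\mathbb E\,m_j(U)^{-1/2}\le e^{d^2}$ for $0\le j\le d$.*

*Proof.* The cases $j=0,d$ are trivial. Otherwise, let $Z$ be a $d\times j$ standard Gaussian matrix with top square block $Z'$. The matrix $Z(Z^\top Z)^{-1/2}$ is distributed as the first $j$ columns of $U$, and it is independent of $Z^\top Z$. Therefore
$$\mathbb E|\det Z'|^{-1/2}=\mathbb E\,m_j^{-1/2}\cdot\mathbb E\det(Z^\top Z)^{-1/4}.$$
By Gram–Schmidt, $|\det Z'|$ is a product of independent chi variables $\chi_1,\dots,\chi_j$, and $\mathbb E\chi_i^{-1/2}\le\mathbb E\chi_1^{-1/2}<2$. The inequalities of Jensen and Hadamard give $\mathbb E\det(Z^\top Z)^{-1/4}\ge d^{-j/4}$. So $\mathbb E\,m_j^{-1/2}\le(2d^{1/4})^j\le e^{d^2}$. ∎

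### A.3 Proof of Theorem 2

If $\omega<1$, add $vv^\top$ to $C$, where $v$ is a unit top eigenvector. This increases $\omega$ by one and changes $F$ by a function with values in $[0,1]$. The Poincaré constant then changes by a factor of at most $e$, by the usual Holley–Stroock comparison. We may therefore assume $\omega\ge1$.

The operator $L=\Delta+\nabla F\cdot\nabla$ on $G$ is elliptic, is self-adjoint in $L^2(\mu)$ and commutes with the action of $H$. Let $\gamma>0$ be the smallest nonzero eigenvalue of $-L$ on subspace functions. We must show that $\gamma\ge cN^{-16}$, and may assume $\gamma\le1$. Choose a smooth subspace function $f$ with $Lf=-\gamma f$ and $\max f-\min f=1$. It has mean zero, so $|f|\le1$.

**Gradient bound.** Bochner's formula and (5) give
$$\tfrac12L|\nabla f|^2\ge-(1+2\omega)|\nabla f|^2 .$$
Also $\frac12Lf^2\ge|\nabla f|^2-1$. Thus $w=|\nabla f|^2+2Nf^2$ satisfies $\frac12Lw\ge|\nabla f|^2-2N$. At a maximum of $w$ we get $|\nabla f|^2\le2N$, so $w\le4N$ everywhere. Hence $|\nabla f|\le2\sqrt N$.

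Two subspaces whose principal angles are at most $\theta$ differ by a rotation $e^A$ with $|A|\le\sqrt d\,\theta$. The values of $f$ on them therefore differ by at most $2N\theta$.

**Coupling.** For a large absolute constant $K_0$, set
$$\Gamma_*=K_0d^2\log N,\qquad T=32N^6\Gamma_*,\qquad p=\frac1{32N^7},\qquad\delta=\frac p{32N}.$$
Theorem 1 gives $\mathbb E\Gamma_T\ge2\Gamma_*$ and $\Gamma_T\le NT$. Consequently,
$$\mathbb P(\Gamma_T\ge\Gamma_*)\ge\frac{\Gamma_*}{NT}=p .$$

Choose $U_0^+$ and $U_0^-$ uniformly in the balls of radius $\delta$ around a maximum and a minimum of $f$, independently of $B$. Evolve both with the same $g_t$, and write $g_T=O_1\Sigma O_2$ as before. Given $g_T$, each $O_2U_0^\pm$ has density at most $(4d/\delta)^{d^2}$ by (4). Lemma 1 and Markov's inequality give
$$\mathbb P\big(m_z(O_2U_0^\pm)<e^{-\Gamma_*/2}\big)\le(4d/\delta)^{d^2}e^{d^2-\Gamma_*/4}\le p/4$$
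when $K_0$ is large. So, with probability at least $p/2$, we have $\Gamma_T\ge\Gamma_*$ and both minors are at least $e^{-\Gamma_*/2}$.

Work on this event, and fix one of the two signs. Split the first $z$ columns of $O_2U_0^\pm$ into a top $z\times z$ block $V'$ and a bottom block $V''$. Split $\Sigma$ into $\Sigma'$ and $\Sigma''$ accordingly. In the basis $O_1$, the subspace at time $T$ is the graph of $\Sigma''V''(V')^{-1}(\Sigma')^{-1}$. All singular values of $V'$ are at most one, so this matrix has norm at most
$$e^{-\Gamma_T}/|\det V'|\le e^{-\Gamma_*/2}.$$
Both values $f(U_T^\pm)$ are therefore within $2Ne^{-\Gamma_*/2}\le1/4$ of $f(O_1)$. Outside the event they differ by at most one. Hence
$$\mathbb E\big[f(U_T^+)-f(U_T^-)\big]\le1-p/4 .$$

On the other hand, $\mathcal Af=-\frac\gamma2f$ by Proposition 1. The left side thus equals
$$e^{-\gamma T/2}\,\mathbb E\big[f(U_0^+)-f(U_0^-)\big]\ge e^{-\gamma T/2}(1-4N\delta)\ge1-\frac{\gamma T}2-\frac p8 .$$
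We conclude that $\gamma\ge p/(4T)\ge cN^{-16}$. ∎

### A.4 Proof of Theorem 3

We write small rotations as words in column moves, in the spirit of Diaconis and Saloff-Coste (1993). By density, it suffices to prove (3) for continuous $f$, which we regard as a function on $G$. Norms of functions are taken in $L^2(\mu)$. Put
$$\eta=\max_i\|f-P_if\|,\qquad f^R(U)=f(UR),\qquad n(R)=\|f^R-f\|,\qquad\kappa(R)=\sup|F^R-F| .$$
The function $\kappa$ is subadditive, vanishes on $H$, and satisfies $\kappa(e^{\theta E_{ij}})\le\omega|\theta|$ by (5). A change of variables gives $\|h^R\|\le e^{\kappa(R)/2}\|h\|$ for every $h$. By telescoping,
$$
n(R_1\cdots R_m)\le\exp\Big(\tfrac12\sum_l\kappa(R_l)\Big)\sum_ln(R_l). \tag{9}
$$

**Step 1: moving one column.** Let $i\le z<j$ and $R=e^{\theta E_{ij}}$. Among the first $z$ columns, $R$ changes only the $i$-th. Hence $(P_if)^R=P_if$, and so $n(R)\le(1+e^{\kappa(R)/2})\eta$. In particular, $n(R)\le3\eta$ when $|\theta|\le1/N$. Also $n(e^{\pi E_{1d}})\le2\eta$, because this matrix lies in $H$.

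**Step 2: rotating within the subspace.** Let $i<j\le z$. The matrices $A=E_{id}$, $A'=E_{jd}$ and $E=E_{ij}$ span a copy of $\mathfrak{so}(3)$, with $[A,A']=\pm E$. The map $(\phi,\theta,\phi')\mapsto e^{\phi A}e^{\theta E}e^{\phi'A'}$ is a local diffeomorphism at zero into the corresponding copy of $SO(3)$. Expanding to second order, we find for small $\alpha$ that
$$e^{\alpha A'}e^{\alpha A}=e^{\phi A}e^{\theta E}e^{\phi'A'},\qquad\phi,\phi'=\alpha+O(\alpha^2),\qquad\theta=\pm\alpha^2+O(\alpha^3).$$
The constants are absolute, since the computation takes place in $SO(3)$.

By the intermediate value theorem, and by taking inverses, every $e^{\theta E}$ with $|\theta|\le cN^{-2}$ is a product of four rotations from Step 1 with angles at most $1/N$. By (9), $n(e^{\theta E})\le K\eta$ for such $\theta$. These rotations lie in $H$, so another application of (9) gives $n(e^{\theta E})\le KN^2\eta$ for all $\theta$.

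Every element of $H$ is a product of at most $d^2$ such plane rotations, possibly the matrix $e^{\pi E_{1d}}$, and an element of $SO(d-z)$. The last factor leaves $f$ unchanged. Thus $n(R)\le KN^4\eta$ for all $R\in H$.

**Step 3: general small rotations.** Let $\delta=N^{-2}$ and $R\in\mathcal B_\delta$. The cosine–sine decomposition gives
$$R=h_1\prod_{l\le\min(z,d-z)}e^{\theta_lE_{l,z+l}}\;h_2,\qquad h_1,h_2\in H .$$
If the two block diagonal factors initially have determinant $-1$, inserting $\operatorname{diag}(-1,1,\dots,1)$ corrects both and only changes the sign of $\theta_1$. The numbers $|\theta_l|$ are principal angles between $\mathbb R^z$ and $R\,\mathbb R^z$, so they are at most $\delta$. The values of $\kappa$ on the factors sum to at most $d\omega\delta\le1$. By (9),
$$
n(R)\le\eta':=KN^4\eta\qquad\text{for all }R\in H\cup\mathcal B_\delta. \tag{10}
$$

**Step 4: smoothing.** Let $\psi$ be the probability density on $G$ proportional to $(\delta-\operatorname{dist}(R,I))_+$. By (4),
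$$\int|\nabla\psi|=\frac{\operatorname{vol}\mathcal B_\delta}{\int_0^\delta\operatorname{vol}\mathcal B_t\,\mathrm dt}\le\frac{d^2}\delta\le N^4 .$$
Put $f_\psi(U)=\int f(UR)\psi(R)\,\mathrm dR=\int f(R)\psi(U^{-1}R)\,\mathrm dR$. This function is Lipschitz. The kernel has constant integral, so a constant may be subtracted from $f$ when differentiating it. This gives
$$|\nabla f_\psi(U)|\le\int|f(UR)-f(U)|\,|\nabla\psi(R)|\,\mathrm dR .$$
Minkowski's inequality and (10) yield $\|f_\psi-f\|\le\eta'$ and $\|\nabla f_\psi\|\le N^4\eta'$.

Let $\tilde f$ be the average of $f_\psi$ over $H$, which is a subspace function. The group $H$ acts by isometries that preserve $\mu$. Hence $\|\nabla\tilde f\|\le N^4\eta'$ and, by (10), $\|\tilde f-f\|\le2\eta'$. Theorem 2 now gives
$$\sqrt{\operatorname{Var}_\mu f}\le2\eta'+KN^8\cdot N^4\eta'\le KN^{16}\eta ,$$
which is (3).

**Step 5: sweeps.** An update of column $i$ acts on densities with respect to $\mu$ as the orthogonal projection $P_i$. Let $f_0$ have mean zero, and put $f_l=P_{i_l}f_{l-1}$ for an ordering $i_1,\dots,i_z$ of the columns. Since $f_l$ lies in the range of $P_{i_l}$, for each $l$ we have
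$$\|f_0-P_{i_l}f_0\|^2\le\|f_0-f_l\|^2\le z\sum_{j=1}^z\|f_j-f_{j-1}\|^2=z\big(\|f_0\|^2-\|f_z\|^2\big).$$
With (3), this gives $\|f_z\|^2\le(1-cN^{-33})\|f_0\|^2$. By convexity the same holds for a random ordering. Finally, the uniform law has density at most $e^{z\omega}$ with respect to $\mu$, so its $\chi^2$-divergence is at most $e^{z\omega}$. ∎

### A.5 Proof of Corollary 1

Put $\delta=\varepsilon/(4N^2)$. Let $\varphi\ge e^{-N^2}$ be the density of $\mu$ with respect to $\mathrm dV$. By Theorem 3, after $KN^{35}\log(N/\varepsilon)$ sweeps the state $V$ has a density $\nu$ with
$$\int|\nu-\varphi|\,\mathrm dV\le\tfrac\varepsilon4\,e^{-N^2}(\delta/4d)^{d^2}.$$
Output $RV$, where $R$ is independent and uniform on $\mathcal B_\delta$. One can draw $R$ by rejection in exponential coordinates. The Jacobian there is a product of at most $d^2$ factors $\sin x/x$ with $|x|\le\delta$, so it lies in $[\frac12,1]$.

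The output has density $\hat\nu(V)=\mathbb E\,\nu(R^{-1}V)$. By (4), this differs from $\mathbb E\,\varphi(R^{-1}V)$ by at most $\frac\varepsilon4\varphi(V)$. By (5), the latter lies within a factor $e^{\pm\varepsilon/4}$ of $\varphi(V)$. Therefore
$$e^{-\varepsilon}\le e^{-\varepsilon/4}-\tfrac\varepsilon4\le\hat\nu/\varphi\le e^{\varepsilon/4}+\tfrac\varepsilon4\le e^\varepsilon .\qquad∎$$

### A.6 Proof of Theorem 4

It suffices to obtain error $O(\varepsilon)$ for $\varepsilon\le1/10$. Set $k=d^2/\varepsilon$ and $\Theta=d^4/\varepsilon^2$. Diagonalise $C$, and shift it so that $\lambda_z=0$. Let $m\ge z$ be the number of eigenvalues greater than $-\Theta$, and put $C_1=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$.

**Removing the low eigenvalues.** Suppose $m<d$. Almost every frame can be written as
$$V=\begin{pmatrix}S(I-Y^\top Y)^{1/2}\\Y\end{pmatrix},\qquad S\in\mathrm{St}(m,z),\qquad\|Y\|_{\rm op}<1 .$$
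Under the uniform measure, $S$ is uniform and independent of $Y$. The block $Y$ has Lebesgue density proportional to $\det(I-Y^\top Y)^{(m-z-1)/2}$ (Eaton 1989, Chapter 7). With $A=S^\top C_1S$, and with $y_j^\top$ for $j>m$ denoting the rows of $Y$,
$$
F=\operatorname{Tr}A-\sum_{j>m}y_j^\top(A-\lambda_jI)y_j. \tag{11}
$$

Define a surrogate law as follows. Draw $S$ from the Bingham law for $C_1$, and then draw independent rows $y_j\sim\mathcal N\big(0,\frac12(A-\lambda_jI)^{-1}\big)$. Output a fixed frame if some $A-\lambda_jI$ is not positive definite or if $\|Y\|_{\rm op}\ge1$.

Let $Q=\sum_{i\le z}\lambda_i-F$ and $Q_1=\sum_{i\le z}\lambda_i-\operatorname{Tr}A$. By interlacing, the eigenvalues $\alpha_1\ge\dots\ge\alpha_z$ of $A$ satisfy $\lambda_i-Q_1\le\alpha_i\le\lambda_i$. Consider the event
$$\mathcal G=\{Q_1\le2k,\ \|Y\|_F^2\le k/\Theta\}.$$

Under $\mu$, Lemma 2 below gives $Q\le k$ with probability at least $1-\varepsilon$. With $p_j=(VV^\top)_{jj}\in[0,1]$, we have
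$$Q=\sum_{i\le z}\lambda_i(1-p_i)+\sum_{j>z}|\lambda_j|p_j\ge\Theta\|Y\|_F^2 .$$
Also $A\succeq-Q_1I$, so (11) gives $Q\ge Q_1(1-\|Y\|_F^2)$. Thus $Q\le k$ implies $\mathcal G$.

Under the surrogate, Lemma 2 gives $Q_1\le2k$ with probability at least $1-\varepsilon$; if $m=z$, then $Q_1=0$. Given such an $S$, we have $A-\lambda_jI\succeq\frac\Theta2I$, and so $\mathbb E\|Y\|_F^2\le d^2/\Theta$. By Markov's inequality, $\mathcal G$ has probability at least $1-2\varepsilon$.

On $\mathcal G$, the ratio of the two densities is a constant times
$$\det(I-Y^\top Y)^{(m-z-1)/2}\prod_{j>m}\prod_{i\le z}\Big(\frac{\lambda_i-\lambda_j}{\alpha_i-\lambda_j}\Big)^{1/2}=e^{O(d^2k/\Theta)}=e^{O(\varepsilon)} .$$
Both laws give $\mathcal G$ mass $1-O(\varepsilon)$, so the constant is $1+O(\varepsilon)$. Their total variation distance is therefore $O(\varepsilon)$.

**Removing the high eigenvalues.** It remains to sample $S$. If $m=z$, it is uniform on $O(z)$. Otherwise, the orthogonal complement of its span in $\mathbb R^m$ has the Bingham law of rank $m-z$ for $-C_1$. Given its span, $S$ is a uniform orthonormal basis.

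Apply the same reduction to this complementary problem. It discards the eigenvalues $\lambda_i\ge\lambda_{z+1}+\Theta$, so the remaining $\lambda_i$ lie in $(-\Theta,\Theta)$. The final problem is either uniform, when its rank equals its dimension, or has $N\le d+2\Theta$. In the latter case, Theorem 3 solves it to accuracy $\varepsilon$ in expected time $\mathrm{poly}(d,1/\varepsilon)$. The three errors add up to $O(\varepsilon)$. ∎

**Lemma 2.** *For every symmetric $C$, the deficit $Q=\max F-F$ satisfies $\mathbb E_\mu Q\le d^2$.*

*Proof.* We work on the Grassmannian. Let $\mathcal V_*$ be spanned by $z$ top eigenvectors. Every subspace $\mathcal V$ has an orthonormal basis $\cos\theta_l\,x_l+\sin\theta_l\,y_l$, where the $x_l$ form an orthonormal basis of $\mathcal V_*$, the $y_l$ are unit vectors in $\mathcal V_*^\perp$, and the $\theta_l\in[0,\pi/2]$ are the principal angles. Then
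$$Q(\mathcal V)=\sum_l\sin^2\theta_l\,\big(x_l^\top Cx_l-y_l^\top Cy_l\big),$$
and every bracket is nonnegative.

The midpoint $\mathsf m(\mathcal V)$ of the minimising geodesic from $\mathcal V_*$ to $\mathcal V$ is obtained by halving the angles (Edelman, Arias, and Smith 1998). Since $\sin^2(\theta/2)\le\frac12\sin^2\theta$ on $[0,\pi/2]$, we have $Q(\mathsf m(\mathcal V))\le Q(\mathcal V)/2$.

Outside the cut locus, which is a null set, $\mathsf m$ is smooth and injective. The Grassmannian has nonnegative Ricci curvature, so Bishop's comparison theorem bounds the Jacobian of $\mathsf m$ below by $2^{-z(d-z)}$. Hence
$$\int e^{-Q}\ge2^{-z(d-z)}\int e^{-Q/2},$$
that is, $\mathbb E_\mu e^{Q/2}\le2^{z(d-z)}$. Jensen's inequality gives $\mathbb E_\mu Q\le2z(d-z)\log2\le d^2$. ∎
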